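# The Complexity of Order Statistics at Every Rank in Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of finding the assignment with the $r$-th smallest probability in a graphical model. Smith, Rouhani and Gogate proved that the median is NP-hard to find even in models without edges. We determine its exact complexity and show that it is an exceptionally *easy* quantile. In edgeless models on $n$ Boolean variables, the median is $\mathrm{FP}^{\mathrm{NP}}$-complete, while every prescribed rank at distance $2^{n^{\Omega(1)}}$ from the minimum, median and maximum is $\mathrm{FP}^{\#\mathrm P}$-complete. One edge makes the median $\mathrm{FP}^{\#\mathrm P}$-complete as well. For fixed quantiles, these results persist when the answer may be off by $2^{n-n^{\delta}}$ ranks. We then give an exact algorithm for models of bounded treewidth whose running time grows as $\sqrt r$, whereas enumeration takes time linear in $r$.

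## 1 Introduction

The **$r$-th order statistics** query sorts the assignments of a probabilistic graphical model by probability and asks for the one in place $r$. Smith *et al.* [2017] proposed it as a way to examine the shape of a distribution and to obtain diverse explanations. In such applications the ranks are chosen before the model is seen: a user asks for the median, the quartiles or the deciles. It therefore matters how hard each particular rank is.

The main theorem of Smith *et al.* states that the median is NP-hard in independent (zero-treewidth) Markov networks. Stronger lower bounds are known when the reduction may choose the rank. In unrestricted networks the problem is then complete for polynomial time with a counting oracle [Kwisthout, 2008; Kwisthout *et al.*, 2011]. The closest work is that of Haase and Kiefer [2016], who proved that $K$th Largest Subset is PP-complete under Turing reductions. Since log-probabilities in an independent network are subset sums up to a constant, their result applies to these networks, again with the rank in the input.

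These results do not settle a prescribed rank, and fixing a threshold can make a counting problem easy [Akmal and Williams, 2021]. For general machines, one can move between ranks by adding dummy outputs [Toda, 1994; Ivanashev, 2026]. This is unavailable in an independent network, which always has $2^n$ assignments with symmetrically placed log-probabilities.

On the algorithmic side, exact methods either enumerate the first $r$ solutions [Lawler, 1972; Eppstein, 1998; Flerova *et al.*, 2016] or split independent variables into two halves, at a cost of about $2^{n/2}$ [Horowitz and Sahni, 1974; Johnson and Mizoguchi, 1978]. Approximation schemes exist for counting knapsack solutions and short paths [Gopalan *et al.*, 2011; Mihalák *et al.*, 2016] and for quantiles of acyclic joins [Tziavelis *et al.*, 2023].

We contribute (i) a classification of the query on independent networks by rank and by tolerated rank error (Theorem 1), and (ii) an exact algorithm for bounded treewidth that takes time $\sqrt r$ times a polynomial (Theorem 3). The main new tool is a rank transfer theorem: *any* rank far from the minimum, median and maximum can simulate *every* rank of a smaller network. We also show that $K$th Largest Subset is PP-complete under many-one reductions. Haase and Kiefer record even its many-one NP-hardness as open.

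## 2 Preliminaries and Notation

A Markov network $M$ consists of $n$ Boolean variables and a set of potentials, each a table of positive rationals written in binary. Its encoding length is $|M|\ge n$. The weight $\mathrm{wt}(\omega)$ of an assignment $\omega$ is the product of the entries it selects, and its probability $p(\omega)$ is proportional to its weight. The network is *independent* if all potentials are univariate. It is a *one-edge* network if all are univariate except for one on two variables.

Zero entries can be replaced by a positive number small enough to preserve all strict inequalities between weights. Our results also hold when the input lists integer logarithms of the potentials, as in the reduction of Smith *et al.*; one then adds weights instead of multiplying them.

We identify bit strings with integers, most significant bit first. The complement of $\omega$ is $\overline\omega$.

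### 2.1 Order Statistics Queries

**Definition.** An assignment $\omega$ is an *$r$-th order statistic* if
$$|\{\omega':p(\omega')<p(\omega)\}|<r\le|\{\omega':p(\omega')\le p(\omega)\}|.$$
The query with rank $r\in[1,2^n]$ and integer *tolerance* $\Delta\ge0$ asks for an $r'$-th order statistic, for any $r'$ with $|r'-r|\le\Delta$. The *median* has $r=2^{n-1}$.

All our hard instances have distinct probabilities, so the treatment of ties does not affect the lower bounds. For upper bounds, we scale the potentials to integers and sort by the *key* $\kappa(\omega)=2^n\mathrm{wt}(\omega)+\omega$. Keys are distinct, have polynomial length, and determine their assignments. We write $\mathrm{rank}(\omega)$ for the place of $\omega$ in this order. The assignment of rank $r$ is an $r$-th order statistic.

The complexity of a query depends on two distances, measured in units of the tolerance:
$$E=\min\{r-1,\;2^n-r\},\qquad D=\min\{E,\;|r-2^{n-1}|\},\qquad e=\frac{E}{\Delta+1},\qquad d=\frac{D}{\Delta+1}.$$

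Let $r(n)$ and $\Delta(n)$ be computable in time polynomial in $n$. The problem $\mathrm{Select}[r,\Delta]$ receives only a network, and must answer the query with rank $r(n)$ and tolerance $\Delta(n)$. A function of $n$ is *small* if it is bounded above by a polynomial. It is *large* if it is at least $2^{n^\delta}$ for some $\delta>0$ and all sufficiently large $n$.

### 2.2 Complexity Classes

A search problem is *in* a function class if some function of the class returns valid answers. It is *hard* for the class if every function of the class can be computed in polynomial time with **one** call to the problem, whichever valid answer is returned. We use three known results.

**Fact 1** [Krentel, 1988]. Finding the lexicographically first satisfying input of a Boolean circuit, or reporting that there is none, is $\mathrm{FP}^{\mathrm{NP}}$-hard.

**Fact 2** [Toda, 1994; see also Ivanashev, 2026, Lemma 4.1]. Given a circuit and $K$ in binary, finding the lexicographically $K$-th satisfying input, or reporting that there are fewer than $K$, is $\mathrm{FP}^{\#\mathrm P}$-hard.

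**Fact 3** [Stockmeyer, 1985]. With a $\Sigma_2^p$ oracle, any $\#\mathrm P$ function can be approximated deterministically within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

## 3 Computational Complexity of Prescribed Ranks on Independent Markov Networks

**Theorem 1.** *On independent Markov networks, $\mathrm{Select}[r,\Delta]$ is*

1. *solvable in polynomial time if $e$ is small;*
2. *$\mathrm{FP}^{\mathrm{NP}}$-hard if $e$ is large, and $\mathrm{FP}^{\mathrm{NP}}$-complete if in addition $|r-2^{n-1}|-\Delta$ is small;*
3. *$\mathrm{FP}^{\#\mathrm P}$-complete if $d$ is large;*
4. *in $\mathrm{FP}^{\Sigma_2^p}$ if $d$ is small, and then not $\#\mathrm P$-hard unless the polynomial hierarchy collapses.*

*On one-edge networks, it is $\mathrm{FP}^{\#\mathrm P}$-complete whenever $e$ is large.*

For example, the exact queries at ranks $\lceil2^{\sqrt n}\rceil$ and $2^{n-1}+\lceil2^{\sqrt n}\rceil$ are both $\mathrm{FP}^{\#\mathrm P}$-complete. For quantiles, the theorem gives the following.

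**Corollary 1.** *Fix $0<\delta<1$ and a rational $q\in(0,1)$, and let $\Delta(n)\le2^{n-n^\delta}$. On independent networks, $\mathrm{Select}[\lceil q2^n\rceil,\Delta]$ is $\mathrm{FP}^{\mathrm{NP}}$-complete if $q=1/2$ and $\mathrm{FP}^{\#\mathrm P}$-complete otherwise. On one-edge networks, it is $\mathrm{FP}^{\#\mathrm P}$-complete for every $q$.*

By part 1, a tolerance of $2^n/\mathrm{poly}(n)$ makes every rank of an independent network tractable.

Our reductions are easier to describe additively. A *score* $s$ on $\{0,1\}^n$ is a sum of integer tables. It is *linear* if all tables are univariate, and *one-edge* if one bivariate table is also allowed. Let $s[0]\le\dots\le s[2^n-1]$ be its values, with multiplicity. An assignment $x$ *occupies position* $\rho$ if $s(x)=s[\rho]$. Positions start at zero and are written with $n$ bits. Note that $x$ occupies $\rho$ under $s$ exactly when it occupies $\overline\rho$ under $-s$.

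**Proposition 1.** *Given a linear (one-edge) score $s$, one can construct in polynomial time an independent (one-edge) network with distinct probabilities whose $r$-th order statistic occupies position $r-1$ under $s$, for every $r$.*

*Proof.* The score $s'(x)=2^ns(x)+x$ is injective and preserves the strict inequalities of $s$. Shift its tables $s_j$ to be nonnegative, and let $U$ be the sum of their maxima. Take the potentials $1+s_j/U^2$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$,
$$s'(x)-\tfrac12\le U^2\ln\mathrm{wt}(x)\le s'(x).$$
Hence $\mathrm{wt}$ and $s'$ induce the same order. □

**Proposition 2 (padding).** *Let $s$ be a score on $N$ variables, and let $\Lambda>\max s-\min s$ be an integer. For $y\in\{0,1\}^i$ and $z\in\{0,1\}^j$, put $s'(y,x,z)=\Lambda y+s(x)$. If $(y,x,z)$ occupies the concatenated position $\alpha\rho\beta$, where $|\alpha|=i$, $|\rho|=N$ and $|\beta|=j$, then $x$ occupies $\rho$ under $s$.*

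*Proof.* The sorted list of $s'$ consists of $2^i$ consecutive shifted copies of the list of $s$, with each entry repeated $2^j$ times. Thus $s'[\alpha\rho\beta]=\Lambda\alpha+s[\rho]$. By the choice of $\Lambda$, this value forces $y=\alpha$ and $s(x)=s[\rho]$. □

The lower bounds rest on two claims, proved in Sections 4 and 5. The first places the solutions of a circuit, in order, on both sides of the centre of a linear score.

**Lemma 1.** *Let $C$ be a circuit with $\ell$ inputs and $g$ NAND gates, whose satisfying inputs are $z_1<\dots<z_S$. One can construct in polynomial time a linear score $a$ on $m=\ell+2g+1$ variables with the following property. If $1\le K\le2^{m-1}$ and $x$ occupies position $2^{m-1}+K-1$ or $2^{m-1}-K$, then $|a(x)|=z_K+1$ when $K\le S$, and $|a(x)|>2^\ell$ otherwise.*

The second moves any position to a prescribed rank.

**Theorem 2 (rank transfer).** *Let $a$ be a linear score on $m$ variables, and let $0\le\tau<2^m$. Let $n,r,\Delta$ satisfy $d\ge2^{3m+12}$. In time polynomial in $n$ and the size of $a$, one can construct a linear score on $n$ variables, including those of $a$, such that every assignment occupying a position within $\Delta$ of $r-1$ restricts to an assignment occupying $\tau$ under $a$. If only $e\ge2^{3m+12}$, the same holds with a one-edge score.*

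*Proof of Theorem 1.* Every query is in $\mathrm{FP}^{\#\mathrm P}$: count the keys that are at most $\theta$, and bisect on $\theta$. Part 1 follows from Theorem 3(b). The upper bound in part 2 is Lemma 2(a). For part 4, use Theorem 3(b) when $D=E$ and Lemma 2(b) otherwise. The statement about collapse follows from $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [Toda, 1991].

For hardness in part 3, take an instance $(C,K)$ of Fact 2. We may assume $K\le2^\ell$. Construct $a$ by Lemma 1, and set $\tau=2^{m-1}+K-1$. Since $d$ is large, some $n$ polynomial in $m$ has $d(n)\ge2^{3m+12}$. Apply Theorem 2 and then Proposition 1. Any valid answer for the resulting network contains an $x$ occupying $\tau$, and $|a(x)|$ reveals the answer to $(C,K)$. The same argument with $e$ in place of $d$ proves the one-edge statement.

For hardness in part 2, take an instance $C$ of Fact 1. Construct $a$, and choose $n$ polynomial in $m$ with $e(n)\ge2^{4m+12}$. If $d(n)\ge2^{3m+12}$, proceed as above with $K=1$. Otherwise $|r-2^{n-1}|<2^{3m+12}(\Delta+1)$, so every acceptable rank $r'$ satisfies
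$$|r'-2^{n-1}|<2^{3m+13}(\Delta+1)\le2^{1-m}E\le2^{n-m}.$$
The first $m$ bits of $r'-1$ therefore represent $2^{m-1}-1$ or $2^{m-1}$. Pad $a$ with $i=0$ and $j=n-m$, and apply Proposition 1. Lemma 1 with $K=1$ decodes any valid answer. □

## 4 The Median in Independent Markov Networks

We first prove Lemma 1. Packing equations into digits, and adding one item to centre the target, are ideas from Karp's [1972] reductions to Knapsack and Partition.

*Proof of Lemma 1.* Let $y\in\{0,1\}^{m-1}$ consist of the input $z$ of $C$, together with an output bit $o$ and a slack bit $t$ for each gate. To a gate whose inputs are the bits $i_1,i_2$, associate the affine form
$$i_1+i_2+2o-t-2.$$
It can vanish only if $o=\mathrm{NAND}(i_1,i_2)$, and it then vanishes for exactly one $t$. Add the form $o-1$ for the output gate, and call these forms $f_0,\dots,f_g$. Their common zeros correspond bijectively to the satisfying inputs.

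Each $f_i$ takes values in $[-3,2]$. If $f_i(y)$ is the first nonzero value, then $\sum_j4^jf_j(y)$ is nonzero modulo $4^{i+1}$. Define
$$b(y)=2^{\ell+2}\sum_{j=0}^{g}4^jf_j(y)+z+1.$$
At the common zeros, $b$ takes the values $z_1+1,\dots,z_S+1$, all in $[1,2^\ell]$. Elsewhere $|b(y)|>2^\ell$.

Since $b$ is affine, $c=b(y)+b(\overline y)$ is a constant. Add one variable $y_0$ and put $a(y_0,y)=b(y)-cy_0$. Then $a(0,y)=b(y)$ and $a(1,\overline y)=-b(y)$, so the multiset of values of $a$ is $\{\pm|b(y)|\}$. Consequently $a[2^{m-1}+K-1]$ and $-a[2^{m-1}-K]$ both equal the $K$-th smallest of the numbers $|b(y)|$. □

The problem $K$th Largest Subset asks whether at least $K$ subsets of a given set of natural numbers have sum at most a given bound.

**Corollary 2.** *$K$th Largest Subset is PP-complete under many-one reductions.*

*Proof.* Membership is shown by Haase and Kiefer [2016]. In Lemma 1, exactly $2^{m-1}+S$ assignments satisfy $a(x)\le2^\ell$. After complementing the variables with negative coefficients, we have $a(x)=a_0+\sum_{i=1}^m a_ix_i$ with $a_0<0\le a_i$. The numbers $2^ma_i+2^{i-1}$ are distinct and positive. Exactly $2^{m-1}+S$ of their subsets have sum at most $2^m(2^\ell-a_0+1)-1$. Taking $K=2^{m-1}+2^{\ell-1}+1$ gives a reduction from MajSAT. □

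The upper bounds near the median use an observation of Smith *et al.*: in an independent network, $\mathrm{wt}(\omega)\mathrm{wt}(\overline\omega)$ does not depend on $\omega$.

**Lemma 2.** *On independent networks, a query can be answered*

*(a) with an NP oracle, in time polynomial in $|M|$ and $\max\{0,|r-2^{n-1}|-\Delta\}$;*

*(b) with a $\Sigma_2^p$ oracle, in time polynomial in $|M|$ and $|r-2^{n-1}|/(\Delta+1)$.*

*Proof.* Complementation reverses both the order of weights and the lexicographic order. Hence $\mathrm{rank}(\overline\omega)=2^n+1-\mathrm{rank}(\omega)$, and the median has the largest key $\kappa_0$ among assignments with $\kappa(\omega)<\kappa(\overline\omega)$. Bisection with an NP oracle finds $\kappa_0$. It also finds the successor or predecessor of any key. Stepping from the median to the nearest acceptable rank proves (a), and proves (b) when $\Delta=0$.

Now let $\Delta\ge1$. By replacing $r$ with $2^n+1-r$ and complementing the answer if necessary, assume $k=r-2^{n-1}\ge1$. Let $c(\theta)$ count the keys in $(\kappa_0,\theta]$, and let $\tilde c(\theta)$ be its estimate from Fact 3 with $\varepsilon=\Delta/k$. At $\kappa_0$ and at an upper bound on all keys, use the exact values $0$ and $2^{n-1}$.

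Bisection finds $\theta$ with $\tilde c(\theta-1)<k\le\tilde c(\theta)$; this does not require $\tilde c$ to be monotone. Then $c(\theta)\ge k/(1+\varepsilon)\ge k-\Delta$ and $c(\theta-1)<k+\Delta$. Since keys are distinct, $c(\theta)\le k+\Delta$. Return the assignment with the largest key at most $\theta$. Its rank is $2^{n-1}+c(\theta)$. □

## 5 Arbitrary Ranks in Independent Markov Networks

We now prove Theorem 2. The plan is to build an auxiliary score with a large tie and to let $a$ break that tie. The tie must be placed so that the prescribed rank falls among the copies of $a[\tau]$. We obtain it from three shifted copies of a triangular distribution. One shift makes a coarse adjustment. The other two, on opposite slopes of the triangle, nearly cancel and make a fine adjustment.

Put $Q=2^m$, $T=32Q$ and $N=3m+10$, so that $QT^2=2^N$. Let $f(u)$ and $F(u)$ count the pairs $(A,B)\in\{0,\dots,T-1\}^2$ with $A+B=u$ and $A+B<u$, respectively. Define
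$$H(u)=QF(u)+\tau f(u).$$
On $[0,2T-1]$ we have $f(u)=\min\{u+1,\,2T-1-u\}$, so all three functions can be evaluated in time polynomial in $m$.

**Lemma 3.** *Given an integer $0\le\sigma<QT^2$, one can find in time polynomial in $m$ integers $u_1,u_2,u_3\in[0,2T-1]$ such that*
$$1\;\le\;QT^2+\sigma-\sum_{i=1}^3H(u_i)\;\le\;\sum_{i=1}^3f(u_i)-2.\tag{1}$$

*Proof.* We start with the coarse adjustment. We have $H(0)=\tau\le QT$ and $H(2T-1)=QT^2$, and
$$H(u+1)-H(u)=(Q-\tau)f(u)+\tau f(u+1)\in[0,QT].$$
So every closed subinterval of $[0,QT^2]$ of length $QT$ contains a value $H(u)$, which bisection finds. Use the interval $[\sigma-\frac32QT,\sigma-\frac12QT]$ if $\sigma\ge\frac12QT^2$, and $[\sigma+\frac12QT,\sigma+\frac32QT]$ otherwise. This gives $u_3$ such that $R=\sigma-H(u_3)$ satisfies
$$\tfrac12QT\le|R|\le\tfrac32QT.$$

For the fine adjustment, let $u_1=q_1-1$ and $u_2=2T-1-q_2$, with $q_1,q_2\in[1,T]$ to be chosen. Then $f(u_1)=q_1$ and $f(u_2)=q_2$. Also $F(u_1)=q_1(q_1-1)/2$ and $F(u_2)=T^2-q_2(q_2+1)/2$. Therefore
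$$H(u_1)+H(u_2)=QT^2+(q_1+q_2)\Big(\tau+Q\,\frac{q_1-q_2-1}{2}\Big).\tag{2}$$

Set $c=3$ if $R>0$ and $c=-3$ otherwise, and let $\gamma=\tau+Q(c-1)/2$. Thus $\gamma$ is $\tau+Q$ or $\tau-2Q$. It has the sign of $R$, and $Q\le|\gamma|\le2Q$. As $\mu$ runs over the odd integers, $R-\mu\gamma$ runs over a residue class modulo $2|\gamma|$. Choose the odd $\mu$ with
$$1\le R-\mu\gamma\le2|\gamma|.$$
Since $|\mu-R/\gamma|\le2$ and $T/4\le R/\gamma\le3T/2$, we get $8Q-2\le\mu\le3T/2+2$. Hence $q_1=(\mu+c)/2$ and $q_2=(\mu-c)/2$ are integers in $[1,T]$.

By (2), the middle expression in (1) equals $R-\mu\gamma$, which lies in $[1,4Q]$. Finally, $\sum_if(u_i)\ge\mu\ge4Q+2$. □

Next we show that a short bit pattern at the start of a position suffices for the simulation, whatever bits follow it.

**Lemma 4.** *Let $\pi\in\{010,101,0011,1100\}$ and $\sigma\in\{0,1\}^N$. One can construct in polynomial time a linear score on $|\pi|+N$ variables such that every assignment occupying a position within $1$ of the concatenation $\pi\sigma$ restricts to one occupying $\tau$ under $a$. For $\pi\in\{01,10\}$, the same holds with a one-edge score.*

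*Proof.* Negating a score complements positions, so it suffices to treat $\pi=01,010,0011$. These strings have values $j=1,2,3$, respectively. Take $u_1,u_2,u_3$ from Lemma 3.

We need a score $h$ on $|\pi|$ variables that is at most $-2T$ at $j-1$ assignments, takes the values $-u_1,-u_2,-u_3$ at three others, and is positive at the rest. For $\pi=01$, use the bivariate table $(-u_1,-u_2,-u_3,1)$. For the other two patterns, use
$$\begin{aligned}
\pi=010:&\quad h(y)=6T(y_1+y_2+y_3-1)-\textstyle\sum_{i=1}^3u_iy_i,\\
\pi=0011:&\quad h(y)=6T(2y_1+2y_2+2y_3+y_4-2)-\textstyle\sum_{i=1}^3u_iy_i.
\end{aligned}$$
The low assignments are $000$ in the first case, and $0000$ and $0001$ in the second. The first three unit vectors give the values $-u_i$. All other values are positive because $u_1+u_2+u_3<6T$.

Represent each of $A,B\in\{0,\dots,T-1\}$ by $m+5$ Boolean variables, and put $G=h(y)+A+B$. The numbers of triples $(y,A,B)$ with $G<0$ and $G=0$ are, respectively,
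$$L=(j-1)T^2+\sum_iF(u_i)\qquad\text{and}\qquad\nu=\sum_if(u_i).$$

Our score is $\Lambda G+a(x)$, for an integer $\Lambda>\max a-\min a$. Its sorted list starts with the $QL$ entries having $G<0$. Next comes the sorted list of $a$, with each entry repeated $\nu$ times. So the value $a[\tau]$ fills the $\nu$ positions starting at
$$\rho_0=QL+\tau\nu=(j-1)QT^2+\sum_iH(u_i).$$
Any assignment with this value has $G=0$ and $a(x)=a[\tau]$.

The position $\pi\sigma$ is the integer $jQT^2+\sigma$. By (1), it lies in $[\rho_0+1,\rho_0+\nu-2]$. Thus it and both its neighbours are among these $\nu$ positions. □

It remains to find one of the patterns in the binary expansion of the prescribed rank.

*Proof of Theorem 2.* Write $r-1=\rho_1\cdots\rho_n$ in binary. Let $t=\lceil\log_2(\Delta+1)\rceil$ and $b=N+t+1$. Since $2^t<2(\Delta+1)$, the hypothesis gives $D>2^b$.

Suppose that $\rho_2,\dots,\rho_{n-b}$ were all equal. Then the first $n-b$ bits would read $00\cdots0$, $01\cdots1$, $10\cdots0$ or $11\cdots1$. This would put $r$ within $2^b$ of $1$, $2^{n-1}$ or $2^n$, a contradiction. Hence $\rho_i\ne\rho_{i+1}$ for some $2\le i<n-b$.

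The string $\rho_{i-1}\rho_i\rho_{i+1}\rho_{i+2}$ either contains $010$ or $101$, or equals $0011$ or $1100$. At least $b-1=N+t$ bits follow it. We can therefore split the expansion of $r-1$ as $\alpha\pi\sigma\beta$, where $\pi$ is one of the four patterns, $|\sigma|=N$ and $|\beta|\ge t$.

Take the score of Lemma 4 and pad it with $|\alpha|$ leading and $|\beta|$ trailing variables. Changing $r-1$ by at most $\Delta<2^{|\beta|}$ changes the integer $\alpha\pi\sigma$ by at most one. No carry or borrow reaches $\alpha$, because $\pi$ contains both a zero and a one. Proposition 2 and Lemma 4 now give the claim.

Under the weaker hypothesis we have $E>2^b$, so the first $n-b$ bits are not all equal. They contain $01$ or $10$, and the same argument yields a one-edge score. □

## 6 Two-Sided Variable Elimination

In this section we allow networks of treewidth at most a constant $w$. Replacing all potential entries by their reciprocals turns rank $r$ into rank $2^n+1-r$, so we assume $r=E+1$.

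We use the standard representation of assignments as paths. A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size [Robertson and Seymour, 1986]. Find such a set by exhaustive search, list it first, and then list the components one after another, recursively. Call the resulting order $X_1,\dots,X_n$. Let $V_i$ consist of those variables among $X_1,\dots,X_i$ that have a neighbour after $X_i$. They lie in the separators along one branch of the recursion, so $|V_i|\le(w+1)(1+\log_2n)$.

Build a layered graph whose nodes in layer $i$ are the assignments to $V_i$. Each node in layer $i<n$ has two outgoing arcs, labelled by the values of $X_{i+1}$ and leading to the consistent nodes of layer $i+1$. The weight of an arc is the product of the potentials whose last variable is $X_{i+1}$. This graph has polynomial size. Its source–sink paths correspond bijectively to assignments, with the same weights.

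Order paths with common endpoints by weight, and break ties lexicographically by label. This order $\prec$ is preserved when a common prefix or suffix is attached. On source–sink paths it is the order of keys.

**Exact selection.** Algorithm 1 keeps only about $\sqrt r$ partial assignments in each direction. It meets in the middle, as Horowitz and Sahni [1974] do, but the meeting point depends on the assignment. This makes the cost depend on $r$ instead of $2^n$.

> **Algorithm 1** Two-Sided Variable Elimination
>
> 1. Set $k=\lfloor\sqrt r\rfloor$.
> 2. For each node $v$, compute the sorted list $\mathrm{Pre}(v)$ of the $k$ smallest source–$v$ paths and the sorted list $\mathrm{Suf}(v)$ of the $k$ smallest $v$–sink paths. Keep all paths if there are fewer than $k$.
> 3. For each arc $\alpha=(u,v)$, represent the following block by its two lists:
> $$\mathcal B_\alpha=\{P\alpha S:\ P\in\mathrm{Pre}(u),\ P\alpha\notin\mathrm{Pre}(v),\ S\in\mathrm{Suf}(v)\}.$$
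> 4. Return the $r$-th smallest path of $\mathcal F=\mathrm{Pre}(\text{sink})\cup\bigcup_\alpha\mathcal B_\alpha$.

**Lemma 5.** *The union defining $\mathcal F$ is disjoint and contains all paths of rank at most $r$.*

*Proof.* Call a path from the source *stored* if it is in the Pre list of its endpoint. Every prefix of a stored path is stored, since $k$ smaller prefixes would give $k$ smaller paths. So for $P\alpha S\in\mathcal B_\alpha$, the shortest unstored prefix is $P\alpha$, while paths in $\mathrm{Pre}(\text{sink})$ have no unstored prefix. This proves disjointness.

Now take a source–sink path outside $\mathcal F$. Write it as $P\alpha S$, where $P\alpha$ is its shortest unstored prefix and ends at $v$. Then $S\notin\mathrm{Suf}(v)$. There are at least $k+1$ source–$v$ paths $P'\preceq P\alpha$ and at least $k+1$ paths $S'\preceq S$ from $v$ to the sink. Their concatenations are distinct and satisfy $P'S'\preceq P\alpha S$. So the path has rank at least $(k+1)^2>r$. □

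**Theorem 3.** *For networks of treewidth at most $w$, there are deterministic algorithms that*

*(a) find an exact $r$-th order statistic in time $\sqrt{E+1}\cdot|M|^{O_w(1)}$;*

*(b) answer the query with tolerance $\Delta$ in time $(e+1)\cdot|M|^{O_w(1)}$.*

Part (b) adapts the known technique of rounding counts [Gopalan *et al.*, 2011; Mihalák *et al.*, 2016]. We prove it because Theorem 1 needs it in this form.

*Proof.* (a) The list $\mathrm{Pre}(v)$ is obtained by extending the lists of the predecessors of $v$, merging them, and keeping the first $k$ entries. The Suf lists are computed symmetrically.

Each block is a matrix with at most $k$ rows and $k$ columns, whose keys increase along rows and columns. Walking along the boundary between keys at most $\theta$ and larger keys counts the former with at most $2k$ evaluations. Since the union is disjoint, we can count the keys at most $\theta$ in $\mathcal F$ in time $k|M|^{O_w(1)}$. Bisection on $\theta$ finds the $r$-th key of $\mathcal F$ in polynomially many rounds. By Lemma 5, it is the $r$-th key overall.

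(b) Let $\varepsilon=\min\{1,(\Delta+1)/r\}$ and $\lambda=1+\varepsilon/n$, so that $1/\varepsilon\le e+1$. At each node $v$ of layer $i$, keep a sorted multiset $L_v$ of source–$v$ paths, with multiplicities in binary. We maintain that every initial segment $I$ of the source–$v$ paths satisfies
$$|I|\le L_v(I)\le\lambda^i|I|,\tag{3}$$
where $L_v(I)$ counts the entries of $L_v$ in $I$. At the source, take the empty path once.

To form $L_v$, extend each $L_u$ along each arc $\alpha=(u,v)$ and merge the results. Each set $\{P:P\alpha\in I\}$ is an initial segment, so the merged multiset satisfies (3) with exponent $i-1$.

Next, put $b_1=1$ and $b_{j+1}=\lfloor\lambda b_j\rfloor+1$. For every $j$, overwrite the existing entries with indices in $[b_j,b_{j+1})$ by entry $b_j$. A count of zero stays zero. A count $c\in[b_j,b_{j+1})$ becomes a count between $c$ and $b_{j+1}-1\le\lambda c$. This establishes (3). The total multiplicity equals the number of source–$v$ paths, which is at most $2^n$, so only $O(n^2/\varepsilon)$ distinct entries remain. This gives the time bound.

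Return entry $r$ of $L_{\text{sink}}$, and let $r'$ be its rank. Applying (3) to the segments of sizes $r'-1$ and $r'$ gives $r'\le r\le\lambda^nr'$. Hence $r'>(1-\varepsilon)r\ge r-\Delta-1$, as required. □

Lowering the exponent $1/2$ in part (a) would have consequences for $k$-SUM, which asks whether some $k$ of $n$ given integers sum to zero.

**Proposition 3.** *Suppose that exact queries on independent networks can be answered in time $r^{1/2-\eta}|M|^{O(1)}$ for some $0<\eta<1/2$. Then, for every fixed $k$, $k$-SUM on $n$ integers of $O(\log n)$ bits can be solved in time $n^{(1/2-\eta)k+O(1)}$, where the $O(1)$ does not depend on $k$.*

*Proof.* Given $a_1,\dots,a_n$, let $W=1+2\sum_i|a_i|$. The score $\sum_i(W+a_i)x_i$ takes the value $kW$ exactly when the instance has a solution. At most $(n+1)^k$ assignments have score at most $kW$. Proposition 1 gives a network of size $O(n^2)$, and bisection over the ranks up to $(n+1)^k$ decides whether $kW$ occurs. □

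We know of no such algorithm for $k$-SUM, although the exponent $\lceil k/2\rceil$ has recently been lowered for odd $k$ [Chan *et al.*, 2026]. Proposition 3 concerns bounds that hold for all $r$. It leaves room for gains when $r$ is exponential in $n$, where randomized algorithms for Subset Sum now beat $2^{n/2}$ [Li and Ye, 2026; OpenAI, 2026].

## 7 Conclusion

We have strengthened the NP-hardness of the median to a classification by rank and tolerance. Independent networks have three exceptional ranks: the minimum and maximum are tractable, and the median is $\mathrm{FP}^{\mathrm{NP}}$-complete. Every rank far from these three is $\mathrm{FP}^{\#\mathrm P}$-complete, and one edge removes the exception at the median. For bounded treewidth, exact selection needs only a square-root dependence on the rank.

Two cases remain. When $d$ is neither small nor large, Theorem 2 still embeds circuits of size $\Omega(\log d)$, but we claim no completeness result. Our reductions also use potentials with polynomially many bits, and we leave open the classification for potentials written in unary.
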